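# The Capacity Exponent of the Binary-Symmetric Parallel-Relay Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the capacity of the binary-symmetric parallel-relay network approaches one bit per channel use as the number of relays, $K$, grows. When the source-to-relay cross-over probabilities are bounded away from zero, we show that the gap to one bit lies between constant multiples of $K^{-3}e^{-\mathcal E}$ and $e^{-\mathcal E}$, where $\mathcal E$ is a sum of explicit terms, one per relay. The converse is strong and covers all codes and all relay operations. The matching rate is achieved by relays that quantize without knowing the codebook. For identical relays with cross-over probabilities in $(0,\frac12)$, this gives the exact exponent. It is strictly larger than the exponent of forwarding relays, and it equals that of the cut-set bound if and only if the relay-to-destination capacity is at least the entropy of the source-to-relay noise.

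## 1 Introduction

We study the binary-symmetric parallel-relay (BSPR) network, in which a source reaches a destination through $K$ relays and every link is a binary-symmetric channel (BSC). Ong, Johnson, and Kellett [1, 2] showed that its capacity $C$ tends to one bit as identical relays are added, and that relays which forward their received bits attain this limit. Their lower and upper bounds approach the limit at different exponential speeds.

We find the true speed. Working in nats, and assuming that all source-to-relay cross-over probabilities lie in $[p_0,\frac12]$ for some $p_0>0$, we prove that

$$\frac{e^{-\mathcal E}}{BK^3}\le \ln 2-C\le Be^{-\mathcal E}. \tag{1}$$

Here $B$ depends only on $p_0$, and $\mathcal E$ is given in (4). The relays need not be identical.

Parallel-relay networks were introduced in [3], and large Gaussian ones were analyzed in [4, 5]. For two relays with noiseless links to the destination, the capacity is known when one relay sees the source without noise [6], and bounds tighter than the cut-set bound appear in [7, 8]. For any number of *oblivious* relays, which do not know the codebook, a single-letter capacity formula is known [9, 10]. Its converse is tied to the CEO problem under logarithmic loss [11]. For the CEO problem with an independent and identically distributed source, Berger, Zhang, and Viswanathan [12] found the exponential decay of the error probability when there are many agents. The trade-off between rate and Chernoff exponent that underlies $\mathcal E$ is due to them.

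The converses in [9–12] rely on the source symbols being independent, as far as the relays can tell. They do not bound $C$, because a relay that knows the codebook can exploit its structure. To our knowledge, the exponent for unrestricted relays was not known. Our main contribution is the left inequality in (1), which shows that knowing the codebook reduces the gap by at most a factor polynomial in $K$. The right inequality is an evaluation of the known oblivious rate.

The converse borrows the change-of-measure method of Tyagi and Watanabe [13], the wringing technique of Dueck [14] and Ahlswede [15], and exponential tilting as in [16].

Table 1 compares the exponents for identical relays. Theorem 1 gives the upper bound to the capacity, and follows from Theorem 2, a bound on guessing uncoded bits. Theorem 3 gives the lower bound, and Theorem 4 draws the consequences for identical relays.

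Table 1: The limit of $-\frac1K\ln(\ln2-\text{rate})$ for identical relays with cross-over probabilities $p_s$ and $p_d$. The functions $g$ and $E$ are defined in (2) and (3).

| Scheme or bound | Exponent | At $p_s=0.05$, $p_d=0.3$ |
|---|---|---|
| Decoding relays [1] | $0$ | $0$ |
| Forwarding relays [1] | $g_{p_s}(1-2p_d)$ | $0.069$ |
| **Capacity (Theorem 4)** | $E(p_s,\ln2-h(p_d))$ | $0.380$ |
| Cut-set bound [1] | $g_{p_s}(1)$ | $0.830$ |

## 2 Channel Model and Notation

At time $t$, the source sends $U[t]\in\{0,1\}$ and relay $i\in[1,K]$ receives $V_i[t]=U[t]\oplus Z_i[t]$. The relay sends a bit $X_i[t]$ that depends on its earlier received bits, and the destination receives $Y_i[t]=X_i[t]\oplus N_i[t]$. All noise bits are independent, with $\Pr\{Z_i[t]=1\}=p_{s,i}$ and $\Pr\{N_i[t]=1\}=p_{i,d}\in[0,\frac12]$.

A code of length $n$ and rate $R$ carries a message uniform over $\lceil e^{nR}\rceil$ values. The capacity $C$ is the supremum of the rates at which the average error probability can be made arbitrarily small.

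We write $h$ for the binary entropy, $d$ for the binary relative entropy, and $D$ for relative entropy, all in nats. Bold letters are vectors over time. The link from relay $i$ to the destination has capacity $r_i=\ln2-h(p_{i,d})$.

Throughout, we fix $p_0\in(0,\frac12)$ and assume that $p_0\le p_{s,i}\le\frac12$ for all $i$. Set

$$b=\ln\frac{1-p_0}{p_0},\qquad \beta=\big(4p_0(1-p_0)\big)^{-2}.$$

The letter $B$ denotes a positive constant that depends only on $p_0$ and may change between appearances.

For $\rho=1-2p$ and $|\theta|\le1$, define

$$c_p(\theta)=h\Big(\frac{1-\rho\theta}2\Big)-h\Big(\frac{1-\theta}2\Big),\qquad g_p(\theta)=-\frac12\ln(1-\rho^2\theta^2). \tag{2}$$

To interpret these, pass a uniform bit $U$ through a BSC$(p)$ to get $V$, and pass $V$ through a BSC$(\frac{1-\theta}2)$ to get $T$. Then $c_p(\theta)=I(V;T|U)$, and $e^{-g_p(\theta)}$ is the Bhattacharyya parameter of the channel from $U$ to $T$.

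**Definition 1.** *The exponent of a relay with cross-over probability $p$ and link rate $r\ge 0$ is*

$$E(p,r)=\max_{0<\theta\le1}\ g_p(\theta)\min\Big\{1,\frac r{c_p(\theta)}\Big\}. \tag{3}$$

*The exponent of the network is*

$$\mathcal E=\sum_{i=1}^KE(p_{s,i},r_i). \tag{4}$$

**Lemma 1.** *For $p\in[p_0,\frac12]$, the function $r\mapsto E(p,r)$ is concave, non-decreasing, and $\beta$-Lipschitz, with $E(p,0)=0$. Also, $g_p(\theta)\le E(p,c_p(\theta))$ and $E(p,r)\le g_p(1)\le b$.*

*Proof of Lemma 1.* The last two claims, monotonicity, and the case $p=\frac12$ are immediate. Let $p<\frac12$, $x=\theta^2$, and $a_j=(1-\rho^{2j})/(2j-1)$. Then $c_p=\sum_{j\ge1}a_jx^j/(2j)$, and

$$\rho^2\frac{dc_p}{dg_p}=a_1+\sum_{j\ge1}(a_{j+1}-\rho^2a_j)x^j,\qquad a_{j+1}-\rho^2a_j=\frac{1-\rho^2}{4j^2-1}\Big(2j-1-2\sum_{l=1}^j\rho^{2l}\Big).$$

The last bracket increases with $j$, so the coefficients of $x^j$, $j\ge1$, change sign at most once, from negative to positive. Hence $dc_p/dg_p$ first decreases (possibly on an empty interval) and then increases. It tends to infinity as $x\to1$.

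Write $g_p=\gamma(c_p)$. The function $\gamma$ is therefore increasing on $[0,h(p)]$, first convex and then concave, with $\gamma(0)=0$ and $\gamma'(h(p))=0$. So $r\gamma'(r)-\gamma(r)$ starts at zero, rises on the convex part, and then falls to a negative value. Let $r^*$ be its largest zero. The ratio $\gamma(r)/r$ increases before $r^*$ and decreases after it, and $\gamma$ is concave after $r^*$. Thus $E(p,r)$ equals $r\gamma'(r^*)$ on $[0,r^*]$, equals $\gamma(r)$ on $[r^*,h(p)]$, and is constant afterwards. This function is concave.

Finally, $g_p\le\rho^2x/(2(1-\rho^2))$ and $c_p\ge(1-\rho^2)x/2$. These give $E(p,r)\le\beta r$, and the Lipschitz bound follows by concavity. □

## 3 Upper Bounds to Capacity

**Theorem 1.** *Consider the BSPR network with $p_0\le p_{s,i}\le\frac12$ for all $i$. Any achievable rate satisfies*

$$R\le\ln2-\frac{e^{-\mathcal E}}{BK^3}. \tag{5}$$

*At any larger rate, the error probability of every sequence of codes tends to one as $n\to\infty$.*

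We derive this from a statement about uncoded bits and noiseless relay links.

**Theorem 2.** *Let $\mathbf U$ be uniform on $\{0,1\}^n$, and let $p_0\le p_{s,i}\le\frac12$. For arbitrary $r_i\ge0$, let $M_i=f_i(\mathbf V_i)$ take at most $e^{nr_i}$ values, and put $M=(M_1,\dots,M_K)$. With $\mathcal E$ as in (4), every function $\psi$ satisfies*

$$\Pr\{\psi(M)=\mathbf U\}\le\exp\Big(-n\,\frac{e^{-\mathcal E}}{BK^3}\Big).$$

Let $P$ be the joint law in Theorem 2. We discard values of $M_i$ outside the range of $f_i$, so that $P(m_i|\mathbf u)>0$ always. We may assume $K\ge2$, by adding a relay of rate zero if necessary.

Let $\mathbf e_t$ be the $t$-th unit vector, and define

$$L_{i,t}=\frac{P(M_i|\mathbf U\oplus\mathbf e_t)}{P(M_i|\mathbf U)},\qquad L_t=\prod_{i=1}^KL_{i,t}=\frac{P(M|\mathbf U\oplus\mathbf e_t)}{P(M|\mathbf U)}.$$

These are fixed functions of $(\mathbf U,M)$, and we will average them under laws other than $P$. Summing over the noise vectors that produce $M_i$ gives

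$$L_{i,t}=\mathbb E_P\big[\ell_i(Z_i[t])\,\big|\,\mathbf U,M_i\big],\qquad \ell_i(0)=\frac{p_{s,i}}{1-p_{s,i}},\quad \ell_i(1)=\frac{1-p_{s,i}}{p_{s,i}}. \tag{6}$$

In particular, $e^{-b}\le L_{i,t}\le e^b$.

When $L_t$ is not small, the destination can confuse $\mathbf U$ with its neighbor $\mathbf U\oplus\mathbf e_t$. We will show that such confusions remain frequent under every law close to $P$. A chain rule then converts them into a loss of rate.

### 3.1 Independent Likelihood Ratios

For $x>0$, define

$$G(x)=\frac{1+x}2\ln\frac{1+x}{2\sqrt x}.$$

This function is non-negative. It is convex, since $G''(x)=(1+x^2)/(4x^2(1+x))$. It also satisfies

$$G\Big(\frac{1-y}{1+y}\Big)=\frac{-\frac12\ln(1-y^2)}{1+y},\qquad |y|<1. \tag{7}$$

The next lemma bounds the Chernoff information by a quantity that is linear in the law of the likelihood ratio.

**Lemma 2.** *Let $L>0$ take finitely many values, with $\mathbb EL=1$. Then $-\ln\mathbb EL^s\le\mathbb EG(L)$ for all $s\in[0,1]$.*

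*Proof of Lemma 2.* The difference of the two sides is convex in the law of $L$. The laws with mean one on a given finite set form a polytope whose vertices have at most two atoms. One atom means $L=1$, so it suffices to treat two atoms.

In that case, $L$ is the likelihood ratio of a Bernoulli$(q_1)$ law to a Bernoulli$(q_0)$ law, evaluated under the latter. With $\lambda(x)=1/(1+e^{-x})$, label the outcomes so that $q_0=\lambda(m-l)$ and $q_1=\lambda(m+l)$ with $l>0$. Let

$$F(q)=\tfrac12\big[d(q\|q_0)+d(q\|q_1)\big].$$

Then $\mathbb EG(L)=F(\frac{q_0+q_1}2)$. Since $d(q\|\lambda(x))=-h(q)-qx+\ln(1+e^x)$, the function $F$ is convex with minimum at $\lambda(m)$. The same formula shows that $d(q^*\|q_0)=d(q^*\|q_1)$ at

$$q^*=\frac1l\int_0^l\frac{\lambda(m+x)+\lambda(m-x)}2\,dx .$$

The integrand is monotone in $x$, because $\lambda'$ is even and decreasing on $[0,\infty)$. So $q^*$ lies between $\lambda(m)$ and $\frac{q_0+q_1}2$, and hence $F(q^*)\le F(\frac{q_0+q_1}2)$. Finally, Jensen's inequality gives

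$$-\ln\mathbb EL^s\le(1-s)\,d(q^*\|q_0)+s\,d(q^*\|q_1)=F(q^*).\qquad\square$$

**Lemma 3.** *Let $\xi_1,\dots,\xi_K$ be independent, each taking finitely many values in $[e^{-b},e^b]$, with means $\mu_i$. Then*

$$\mathbb E\min\Big\{1,\prod_i\xi_i\Big\}\ge\frac1{B\sqrt K}\exp\Big(-\sum_i\mathbb EG(\xi_i)-B\sum_i|\mu_i-1|\Big).$$

*Proof of Lemma 3.* Put $\xi_i'=\xi_i/\mu_i\in[e^{-2b},e^{2b}]$. Both $|\ln\mu_i|$ and $|G(\xi_i')-G(\xi_i)|$ are at most $B|\mu_i-1|$, and $\min\{1,xy\}\ge\min\{1,x\}\min\{1,y\}$. It therefore suffices to prove the bound for the $\xi_i'$, which have mean one.

Let $S=\sum_i\ln\xi_i'$ and $\phi(s)=\mathbb Ee^{sS}$. As $\phi(0)=\phi(1)=1$, some $s\in[0,1]$ has $\phi'(s)=0$. Under the law $\nu$ tilted by $e^{sS}/\phi(s)$, the summands of $S$ are independent and $\mathbb E_\nu S=0$. Moreover,

$$\mathbb E\min\{1,e^S\}\ge\phi(s)\,\mathbb E_\nu e^{-|S|},\qquad \phi(s)\ge\exp\Big(-\sum_i\mathbb EG(\xi_i')\Big),$$

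where the second inequality is Lemma 2.

Let $\sigma\le2b\sqrt K$ be the standard deviation of $S$ under $\nu$. If $\sigma<20b$, Chebyshev's inequality gives $\nu(|S|\le40b)\ge\frac34$. Otherwise, use the Berry–Esseen theorem. The centered summands are bounded by $4b$, so the distribution function of $S/\sigma$ is within $4b/\sigma$ of the standard normal one. Hence

$$\nu(|S|\le20b)\ge0.68\,\frac{20b}\sigma-\frac{8b}\sigma\ge\frac1{\sqrt K}.$$

In both cases, $\mathbb E_\nu e^{-|S|}\ge e^{-40b}/(2\sqrt K)$. □

### 3.2 One Relay under a Change of Measure

**Lemma 4.** *Let $\tilde P$ be a law of $(\mathbf U,M_i)$ with $D(\tilde P\|P_{\mathbf U,M_i})\le n\delta$, where $\delta\le1$. Then*

$$\frac1n\sum_{t=1}^n\mathbb E_{\tilde P}G(L_{i,t})\le E(p_{s,i},r_i)+B\sqrt\delta .$$

*Proof of Lemma 4.* In this proof, write $M,\mathbf V,p,r$ for $M_i,\mathbf V_i,p_{s,i},r_i$, and let $\rho=1-2p$. Extend $\tilde P$ by drawing $\mathbf V$ from $P(\cdot|\mathbf U,M)$. Define

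$$F_t=(M,\mathbf V^{<t},\mathbf U^{>t}),\qquad\theta_t=\mathbb E_P\big[(-1)^{V[t]}\,\big|\,F_t\big].$$

Under $P$, the variables $U[t]-V[t]-F_t$ form a Markov chain, so $\mathbb E_P[(-1)^{U[t]}|F_t]=\rho\theta_t$. Also under $P$, given $\mathbf V^{<t}$, the vector $\mathbf U^{<t}$ is independent of all the other variables. Consequently, under both $P$ and $\tilde P$, the law of $V[t]$ given $(\mathbf U,M,\mathbf V^{<t})$ is $P(\cdot|F_t,U[t])$.

*Step 1: the law of $U[t]$ given $F_t$ changes little.* For fixed $F_t$, the two rows of the kernel $P(V[t]|F_t,U[t])$ are at total variation distance

$$\frac{\rho(1-\theta_t^2)}{1-\rho^2\theta_t^2}\le\rho .$$

The kernel is thus a mixture of a constant kernel, with weight $1-\rho$, and another kernel. By convexity and data processing, it multiplies relative entropies by at most $\rho$.

Let $\epsilon_t$ and $\epsilon_t'$ be the conditional relative entropies, of $\tilde P$ with respect to $P$, of $U[t]$ and of $V[t]$ given $F_t$. We have shown that $\epsilon_t'\le\rho\epsilon_t$. Let $D_t$ be the relative entropy between the two laws of $(M,\mathbf V^{<t},\mathbf U^{\ge t})$. The chain rule gives $D_t-D_{t+1}=\epsilon_t-\epsilon_t'$. Since $D_1\le n\delta$ and $D_{n+1}\ge0$, we get $\sum_t\epsilon_t\le n\delta/(2p)$.

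By Pinsker's inequality, any functions $\varphi_t(F_t,U[t])$ with values in $[0,B]$ now satisfy

$$\Big|\frac1n\sum_t\mathbb E_{\tilde P}\big[\varphi_t-\mathbb E_P[\varphi_t|F_t]\big]\Big|\le B\sqrt\delta. \tag{8}$$

*Step 2: the rate constraint.* Take

$$\varphi_t=D\big(P_{V[t]|F_t,U[t]}\,\big\|\,P_{V[t]|U[t]}\big)\in[0,\ln(1/p)].$$

Bayes' rule gives $P(v|F_t,u)/P(v|u)=P(v|F_t)/P(u|F_t)$, and so $\mathbb E_P[\varphi_t|F_t]=c_p(\theta_t)$. Since $M$ is a function of $\mathbf V$, the chain rule gives

$$\sum_t\mathbb E_{\tilde P}\varphi_t=\mathbb E_{\tilde P}\ln\frac{P(\mathbf V|\mathbf U,M)}{P(\mathbf V|\mathbf U)}=\mathbb E_{\tilde P}[-\ln P(M|\mathbf U)]\le H_{\tilde P}(M|\mathbf U)+n\delta\le n(r+\delta).$$

By (8),

$$\frac1n\sum_t\mathbb E_{\tilde P}\,c_p(\theta_t)\le r+B\sqrt\delta. \tag{9}$$

*Step 3: the likelihood ratios.* Let $y_t=(-1)^{U[t]}\rho\theta_t$ and

$$L_t^\circ=\frac{P(M,\mathbf V^{<t}|\mathbf U\oplus\mathbf e_t)}{P(M,\mathbf V^{<t}|\mathbf U)}=\frac{1-y_t}{1+y_t}.$$

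The second equality holds because $\mathbf U$ is uniform and $P(U[t]|F_t,\mathbf U^{<t})=P(U[t]|F_t)=(1+y_t)/2$.

Summing over $\mathbf V^{<t}$ shows that $\mathbb E[L_t^\circ|\mathbf U,M]=L_{i,t}$ under $P$, and hence under $\tilde P$. By convexity, $\mathbb E_{\tilde P}G(L_{i,t})\le\mathbb E_{\tilde P}G(L_t^\circ)$. By (7), $\mathbb E_P[G(L_t^\circ)|F_t]=g_p(\theta_t)$. Applying (8) to $G(L_t^\circ)$, and then Lemma 1 and (9), we obtain

$$\frac1n\sum_t\mathbb E_{\tilde P}G(L_{i,t})\le\frac1n\sum_t\mathbb E_{\tilde P}E\big(p,c_p(\theta_t)\big)+B\sqrt\delta\le E(p,r)+B\sqrt\delta.\qquad\square$$

### 3.3 All Relays under a Change of Measure

Under a law other than $P$, the relay messages need not be independent given $\mathbf U$, so Lemma 3 does not apply directly. We restore independence by conditioning on the rounded likelihood ratios at a few time indices.

**Lemma 5.** *Let $\tilde P$ be a law of $(\mathbf U,M)$ with $D(\tilde P\|P_{\mathbf U,M})\le n\delta$, where $\delta\le K^{-2}$. Let $\mathcal S\subseteq[1,n]$ satisfy $|\mathcal S|\ge n(1-1/K)$. Then*

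$$\frac1{|\mathcal S|}\sum_{t\in\mathcal S}\mathbb E_{\tilde P}\min\{1,L_t\}\ge\frac{e^{-\mathcal E}}{B\sqrt K}-K^{5/2}\delta .$$

*Proof of Lemma 5.* *Step 1: wringing.* Let $\Lambda_{i,t}=\lfloor K\ln L_{i,t}\rfloor/K$, which takes at most $2Kb+2$ values, and let $\Lambda_t=(\Lambda_{1,t},\dots,\Lambda_{K,t})$. For $\mathcal T\subseteq\mathcal S$, let $\Delta(\mathcal T)$ be the relative entropy between the laws of $(\mathbf U,(\Lambda_t)_{t\in\mathcal T})$ under $\tilde P$ and under $P$. By data processing, $0\le\Delta(\mathcal T)\le n\delta$.

Start from the empty set, and add an index whenever doing so increases $\Delta$ by more than $K^{5/2}\delta$. The process stops at a set $\mathcal T$ with

$$|\mathcal T|\le nK^{-5/2},\qquad\Delta(\mathcal T\cup\{t\})-\Delta(\mathcal T)\le K^{5/2}\delta\quad\text{for all }t\in\mathcal S. \tag{10}$$

Put $J_i=(\Lambda_{i,t})_{t\in\mathcal T}$ and $J=(J_1,\dots,J_K)$, and define

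$$P^*=\tilde P_{\mathbf U,J}\,P_{M|\mathbf U,J}.$$

Then $D(P^*\|P)=\Delta(\mathcal T)\le n\delta$. Each $J_i$ is a function of $(\mathbf U,M_i)$, so the $M_i$ are independent given $(\mathbf U,J)$ under $P^*$.

By the chain rule, the increment in (10) is the relative entropy between the laws of $(\mathbf U,J,\Lambda_t)$ under $\tilde P$ and under $P^*$. Now, for any laws $\nu,\nu'$ and any function $\varphi$ with values in $[0,1]$,

$$\big(\sqrt{\mathbb E_{\nu'}\varphi}-\sqrt{\mathbb E_\nu\varphi}\big)^2\le\big\|\sqrt{\nu'}-\sqrt\nu\big\|_2^2\le D(\nu\|\nu'),$$

and hence $\mathbb E_\nu\varphi\ge\frac12\mathbb E_{\nu'}\varphi-D(\nu\|\nu')$. Apply this to $\varphi=\min\{1,\exp\sum_i\Lambda_{i,t}\}$, which lies between $e^{-1}\min\{1,L_t\}$ and $\min\{1,L_t\}$. For every $t\in\mathcal S$, we get

$$\mathbb E_{\tilde P}\min\{1,L_t\}\ge\frac1{2e}\,\mathbb E_{P^*}\min\{1,L_t\}-K^{5/2}\delta. \tag{11}$$

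*Step 2: the conditional means stay near one.* Let

$$\mu_{i,t}=\mathbb E_{P^*}[L_{i,t}|\mathbf U,J]=\mathbb E_P[L_{i,t}|\mathbf U,J_i],\qquad\pi_{i,t}=P(Z_i[t]=1|\mathbf U,J_i).$$

By (6), $|\mu_{i,t}-1|\le e^b|\pi_{i,t}-p_{s,i}|$. The noise $\mathbf Z_i$ has a product law, and $J_i$ is a function of $(\mathbf U,\mathbf Z_i)$. Therefore

$$2\sum_t(\pi_{i,t}-p_{s,i})^2\le\sum_td(\pi_{i,t}\|p_{s,i})\le D\big(P_{\mathbf Z_i|\mathbf U,J_i}\big\|P_{\mathbf Z_i}\big)=-\ln P(J_i|\mathbf U).$$

Under $P^*$, the last term has mean at most

$$H_{P^*}(J_i|\mathbf U)+n\delta\le|\mathcal T|\ln(2Kb+2)+n\delta\le BnK^{-2}.$$

Since $|\mathcal S|\ge n/2$, the Cauchy–Schwarz inequality, applied for each $i$ and then summed, gives

$$\frac1{|\mathcal S|}\sum_{t\in\mathcal S}\sum_{i=1}^K\mathbb E_{P^*}|\mu_{i,t}-1|\le B. \tag{12}$$

*Step 3: combining the relays.* Apply Lemma 4 to each $(\mathbf U,M_i)$-marginal of $P^*$. Using $G\ge0$, $n/|\mathcal S|\le1+2/K$, $K\sqrt\delta\le1$, and $\mathcal E\le Kb$, we get

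$$\frac1{|\mathcal S|}\sum_{t\in\mathcal S}\sum_{i=1}^K\mathbb E_{P^*}G(L_{i,t})\le\Big(1+\frac2K\Big)\big(\mathcal E+BK\sqrt\delta\big)\le\mathcal E+B. \tag{13}$$

Now apply Lemma 3 under $P^*$, conditionally on $(\mathbf U,J)$. Average over $(\mathbf U,J)$ and over $t\in\mathcal S$, using Jensen's inequality for the exponential. By (12) and (13),

$$\frac1{|\mathcal S|}\sum_{t\in\mathcal S}\mathbb E_{P^*}\min\{1,L_t\}\ge\frac{e^{-\mathcal E}}{B\sqrt K}.$$

Substituting this into (11) completes the proof. □

### 3.4 From Single-Bit Confusions to a Loss of Rate

*Proof of Theorem 2.* Write $P\{\psi(M)=\mathbf U\}=e^{-n\delta}$. If this probability is zero, or if $\delta>K^{-2}$, there is nothing to prove.

Let $P^\circ$ be the law of $(\mathbf U,M)$ conditioned on $\psi(M)=\mathbf U$, so that $D(P^\circ\|P)=n\delta$. Under $P^\circ$, the vector $\mathbf U$ is a function of $M$. The chain rule therefore gives

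$$\mathbb E_{P^\circ}[-\ln P(\mathbf U|M)]=D(P^\circ\|P)-D(P^\circ_M\|P_M)\le n\delta. \tag{14}$$

For $\mathcal S\subseteq[1,n]$, let $P^{\mathcal S}$ be the law obtained by drawing $(\mathbf U_{\mathcal S},M)$ from $P^\circ$ and then drawing the other bits of $\mathbf U$ from $P(\cdot|\mathbf U_{\mathcal S},M)$. By data processing, $D(P^{\mathcal S}\|P)\le n\delta$.

Since $\mathbf U$ is uniform under $P$, for $t\in\mathcal S$ we have

$$\frac{P(U[t]\oplus1\,|\,\mathbf U_{\mathcal S\setminus\{t\}},M)}{P(U[t]\,|\,\mathbf U_{\mathcal S\setminus\{t\}},M)}=\frac{\sum_{\mathbf u}P(M|\mathbf u\oplus\mathbf e_t)}{\sum_{\mathbf u}P(M|\mathbf u)}=\mathbb E_P[L_t|\mathbf U_{\mathcal S},M],$$

where both sums run over the $\mathbf u$ that agree with $\mathbf U$ on $\mathcal S$. By concavity of the logarithm,

$$\mathbb E_{P^\circ}\big[-\ln P(U[t]\,|\,\mathbf U_{\mathcal S\setminus\{t\}},M)\big]\ge\mathbb E_{P^{\mathcal S}}\ln(1+L_t)\ge(\ln2)\,\mathbb E_{P^{\mathcal S}}\min\{1,L_t\}. \tag{15}$$

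Expand $-\ln P(\mathbf U|M)$ by the chain rule along a uniformly random ordering $t_1,\dots,t_n$ of the time indices, and put $\mathcal S_j=\{t_1,\dots,t_j\}$. Given $\mathcal S_j$, the index $t_j$ is uniform on $\mathcal S_j$. So (14) and (15) give

$$n\delta\ge(\ln2)\sum_{j=1}^n\mathbb E_{\mathcal S_j}\Big[\frac1j\sum_{t\in\mathcal S_j}\mathbb E_{P^{\mathcal S_j}}\min\{1,L_t\}\Big].$$

All terms are non-negative, and at least $n/K$ of them have $j\ge n(1-1/K)$. Applying Lemma 5 to these terms yields

$$\delta\ge\frac{\ln2}K\Big(\frac{e^{-\mathcal E}}{B\sqrt K}-K^{5/2}\delta\Big).$$

Rearranging gives $\delta\ge e^{-\mathcal E}/(BK^3)$. □

*Proof of Theorem 1.* Fix $\varepsilon>0$ and a code of length $n$ and rate $R$ whose probability of correct decoding is $P_c$. We first replace the noisy relay links by noiseless ones, using the channel simulation of [17].

Relay $i$ and the destination share a list of $\lfloor e^{n(r_i+\varepsilon)}\rfloor$ independent uniform words of length $n$. The relay draws $w$ from the binomial law with parameters $(n,p_{i,d})$, and sends the index of the first word at Hamming distance $w$ from $\mathbf X_i$. Such a word exists with probability $1-o(1)$, uniformly in $\mathbf X_i$, because $2^{-n}\binom nw=e^{-n(r_i+o(1))}$ for typical $w$. When it exists, it is uniform on the sphere of radius $w$ about $\mathbf X_i$. The simulation thus reproduces the law of $\mathbf Y_i$ up to $o(1)$ in total variation.

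Fixing the best realization of this randomness gives deterministic maps $f_i$, with at most $e^{n(r_i+\varepsilon)}$ values, and a decoder that is correct with probability at least $P_c-o(1)$.

Let $\psi(M)$ be the codeword of the decoded message. Decoding sets of distinct messages are disjoint. So, when $\mathbf U$ is uniform on $\{0,1\}^n$,

$$\Pr\{\psi(M)=\mathbf U\}\ge2^{-n}e^{nR}\big(P_c-o(1)\big).$$

Theorem 2 and Lemma 1 now give

$$P_c\le o(1)+\exp\Big[-n\Big(R-\ln2+\frac{e^{-\mathcal E-K\beta\varepsilon}}{BK^3}\Big)\Big].$$

If $R$ violates (5), the right side tends to zero for small enough $\varepsilon$. □

## 4 Lower Bounds to Capacity

### 4.1 Coded Transmission with Quantizing Relays

We use the following known result [10, Theorem 1], which extends [9] and is also a case of noisy network coding [18]. Let $U$ be uniform and independent of a finite time-sharing variable $Q$. Let each $T_i$ be generated from $(V_i,Q)$ by its own test channel, independently across the relays. With noiseless relay links of rates $r_i$, all rates below

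$$R_{\mathrm Q}=\min_{\mathcal A\subseteq[1,K]}\Big\{\sum_{i\in\mathcal A}\big[r_i-I(V_i;T_i|U,Q)\big]+I(U;T_{\mathcal A^c}|Q)\Big\} \tag{16}$$

are achievable by relays that do not know the source's codebook. The same rates are achievable in the BSPR network: each relay protects its index with a channel code and sends it during the next block.

**Theorem 3.** *Consider the BSPR network with $p_0\le p_{s,i}\le\frac12$ for all $i$. Quantizing relays achieve all rates below $\ln2-Be^{-\mathcal E}$.*

*Proof of Theorem 3.* We may assume that $\mathcal E>4\beta+2b$, since otherwise the claim is trivial for a large enough $B$. Put

$$\eta=\frac{2\beta}{\mathcal E},\qquad\Gamma=\mathcal E-2\beta-b\ge\frac{\mathcal E}2 .$$

Ignore the relays whose exponent is zero. For each other relay, let $\theta_i$ attain the maximum in (3), and write $g_i=g_{p_{s,i}}(\theta_i)$, $c_i=c_{p_{s,i}}(\theta_i)$, and $\alpha_i=\min\{1,r_i/c_i\}$.

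We schedule the relays so that enough of them are active at all times. The vector $(1-\eta)\alpha$ lies in the polytope

$$\Big\{a:\ 0\le a_i\le1,\ \sum_ia_ig_i=\mathcal E-2\beta\Big\},$$

each vertex of which has at most one fractional coordinate. Express $(1-\eta)\alpha$ as the mean of a random vertex, and round that coordinate down. Since $g_i\le b$, this gives a random binary vector $Q$ with

$$\mathbb EQ_i\le(1-\eta)\alpha_i,\qquad\sum_iQ_ig_i\ge\Gamma\quad\text{always}.$$

If $Q_i=1$, let $T_i$ be the output of a BSC$(\frac{1-\theta_i}2)$ with input $V_i$. Otherwise, let $T_i$ be constant. Then

$$r_i-I(V_i;T_i|U,Q)\ge r_i-(1-\eta)\alpha_ic_i\ge\eta r_i. \tag{17}$$

Fix $\mathcal A$ and a value $q$ of $Q$, and put $x=\sum_{i\in\mathcal A}q_ig_i$. Since $h(z)\le2\sqrt{z(1-z)}$, the equivocation of a uniform bit is at most the Bhattacharyya parameter. That parameter is multiplicative over independent observations, so

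$$H(U|T_{\mathcal A^c},Q=q)\le\min\{1,e^{x-\Gamma}\}\le e^{-\Gamma}+\frac x\Gamma .$$

The last step uses the convexity of the exponential on $[0,\Gamma]$. By Lemma 1, the mean of $x$ over $Q$ is at most $\beta\sum_{i\in\mathcal A}r_i$. As $\beta/\Gamma\le\eta$,

$$I(U;T_{\mathcal A^c}|Q)\ge\ln2-e^{-\Gamma}-\eta\sum_{i\in\mathcal A}r_i .$$

Together with (17), this shows that $R_{\mathrm Q}\ge\ln2-e^{2\beta+b}e^{-\mathcal E}$. □

Theorems 1 and 3 prove (1).

### 4.2 The Capacity Exponent

**Special case: $p_{s,i}=p_s$ and $p_{i,d}=p_d$ for all $i$**

Let $r=\ln2-h(p_d)$. From [1], forwarding relays achieve $R_{\mathrm F}=I(U;Y_1,\dots,Y_K)$, where each $Y_i$ is $U$ passed through the two BSCs in cascade. The cut-set bound is $R_{\mathrm{UB}}=\min\{I(U;V_1,\dots,V_K),Kr\}$. In both expressions, $U$ is uniform.

**Theorem 4.** *Fix $0<p_s<\frac12$ and $0\le p_d<\frac12$. As $K\to\infty$,*

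$$-\ln(\ln2-C)=K\,E(p_s,r)+O(\ln K). \tag{18}$$

*Furthermore:*

1. *The exponent of $R_{\mathrm F}$ is $E_{\mathrm F}=g_{p_s}(1-2p_d)$. It is strictly less than $E(p_s,r)$ whenever $p_d>0$, and*
$$\liminf_{p_d\to1/2}\frac{E(p_s,r)}{E_{\mathrm F}}\ge\frac1{4p_s(1-p_s)}.$$

2. *The exponent of $R_{\mathrm{UB}}$ is $g_{p_s}(1)$. It equals $E(p_s,r)$ if and only if $r\ge h(p_s)$.*

3. *If $r<h(p_s)$, then $C<R_{\mathrm{UB}}$ for all large $K$. If $r>h(p_s)$, then $C=R_{\mathrm{UB}}$ for all $K\ge(\ln2)/(r-h(p_s))$.*

*Proof of Theorem 4.* Equation (18) follows from (1) with $p_0=p_s$. We now drop the subscript $p_s$ and put $\rho=1-2p_s$.

Suppose that a uniform bit is observed through $K$ independent copies of a BSC$(\frac{1-\rho\theta}2)$. Its equivocation is $\mathbb E\ln(1+\prod_i\xi_i)$, where $\xi_i$ is the likelihood ratio of the wrong bit to the true bit in copy $i$. Here $\mathbb E\xi_i=1$, and $\mathbb EG(\xi_i)=g(\theta)$ by (7). By Lemma 3 and the Bhattacharyya bound, the equivocation lies between $e^{-Kg(\theta)}/(B\sqrt K)$ and $e^{-Kg(\theta)}$. Taking $\theta=1-2p_d$ and $\theta=1$ gives the exponents of $R_{\mathrm F}$ and $R_{\mathrm{UB}}$.

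For part 1, let $\theta_d=1-2p_d<1$. Then

$$c(\theta_d)=h\Big(\frac{1-\rho\theta_d}2\Big)-h(p_d)<r.$$

So some $\theta>\theta_d$ has $c(\theta)\le r$, and $E(p_s,r)\ge g(\theta)>E_{\mathrm F}$. As $p_d\to\frac12$, we have $E_{\mathrm F}/r\to\rho^2$, whereas

$$\liminf_{r\to0}\frac{E(p_s,r)}r\ge\lim_{\theta\to0}\frac{g(\theta)}{c(\theta)}=\frac{\rho^2}{1-\rho^2}.$$

Part 2 follows from (3), because $g$ is strictly increasing on $[0,1]$ and $c(1)=h(p_s)$. Together with (18), it gives the first claim of part 3.

The second claim of part 3 is the usual Slepian–Wolf argument. Take $T_i=V_i$ and $Q$ constant in (16). The sequence $I_j=I(U;V_1,\dots,V_j)$ is concave in $j$ with $I_0=0$, so $I_{K-j}\ge I_K-j(\ln2)/K$. The term of (16) with $|\mathcal A|=j$ is $j(r-h(p_s))+I_{K-j}$, which is then at least $I_K\ge R_{\mathrm{UB}}$. □

**Remark 1.** *By (18), the least number of relays that brings the capacity within $\zeta$ of one bit is*

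$$\frac{\ln(1/\zeta)}{E(p_s,r)}+O\big(\ln\ln(1/\zeta)\big)\qquad\text{as }\zeta\to0.$$

*For $p_s=0.05$ and $p_d=0.3$, an example considered in [1], the maximum in (3) is attained near $\theta=0.9$. As $\zeta\to0$, forwarding then needs about $5.5$ times as many relays as necessary, and the cut-set bound understates the number needed by a factor of about $2.2$.*

## 5 Reflection

Forwarding relays attain the limiting capacity of one bit, but with identical relays and noise on both hops they approach it at a strictly suboptimal exponent. The optimal exponent is reached by relays that apply a binary-symmetric test channel, bin the result, and take turns being active when their links are slow.

Relays that know the codebook cannot raise this exponent. A code of rate close to one bit occupies so much of the input space that, apart from a factor polynomial in $K$, it leaves the destination with the same confusions as uncoded bits do.

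Two questions remain open. First, the bounds in (1) differ by a factor of order $K^3$, so they do not give the exact capacity at finite $K$, and they identify the leading term of $-\ln(\ln2-C)$ only when $\mathcal E$ grows faster than $\ln K$. Second, our constants depend on $p_0$, so the results do not cover networks whose source-to-relay links become noiseless as $K$ grows.
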